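# Reserve Workers for Robust Job Assignment Under Budgeted Interdiction Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Under budgeted interdiction uncertainty, an adversary may remove any set of items whose weight fits into a budget. In the job assignment problem that motivated this model, $n$ workers form teams, and each team must meet the demand of its job after every attack. We ask how many reserve workers, who cannot be attacked, a polynomial-time planner has to hire beyond the minimum possible number. We show that $O(n/\log n)$ additional reserves suffice, while $n^{1-\varepsilon}$ do not, unless P=NP. If all demands are equal, the two bounds become $O(\sqrt n\log n)$ and $n^{1/2-\varepsilon}$. Under the Exponential Time Hypothesis, both upper bounds are tight up to polylogarithmic factors. We also show that a large error can only be forced if the number of jobs, the largest demand and the largest attack are all large.

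## 1 Introduction

Robust solutions protect against failures by using more resources than the nominal problem requires. Part of this expense is unavoidable. Another part arises only because the robust problem cannot be solved to optimality. This paper determines the size of the second part for a team formation problem.

Goerigk and Khosravi [1] introduced the budgeted interdiction set

$$\mathcal U=\Big\{\pmb c\in\{0,1\}^n:\sum_{i\in[n]}w_ic_i\le B\Big\},$$

with integer weights $1\le w_i\le B$, where $c_i=1$ means that item $i$ fails. In their job assignment problem, the items are workers. They are divided among $m$ jobs, and job $j$ requires that $d_j\ge1$ members of its team survive every attack. They give integer programs for this problem, and name additive approximation under $\mathcal U$ as a topic for further research.

Suppose that all jobs must be carried out. Before the attack, the planner may strengthen any team with *reserves*, who cannot fail. Hiring as few of them as possible is the problem

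$$\begin{aligned}\min\ &\sum_{j\in[m]}r_j &&\text{(Res)}\\ \text{s.t. }&\sum_{i\in[n]}(1-c_i)x_{ij}+r_j\ge d_j&&\forall j\in[m],\ \pmb c\in\mathcal U\\ &\sum_{j\in[m]}x_{ij}\le1&&\forall i\in[n]\\ &x_{ij}\in\{0,1\},\quad r_j\in\mathbb Z_{\ge0}.\end{aligned}$$

The objective is also the total violation of the robust constraints in the model of [1]. We assume that the nominal problem is feasible, i.e., $\sum_jd_j\le n$. An algorithm has *error* $r$ if it uses at most $\mathrm{OPT}+r$ reserves. Our question is which error can be achieved in polynomial time.

If all demands are one, a team only needs total weight greater than $B$. This is bin covering, which has asymptotic approximation schemes [2, 3]. For the related bin packing problem, additive errors of $O(\log^2\mathrm{OPT})$ [4] and $O(\log\mathrm{OPT})$ [5] are achievable, and polylogarithmic bounds extend to many problems in which the items are linearly ordered [6]. Additive hardness for bin packing was established only recently, first for every constant [7] and then for $o(\log^*\mathrm{OPT})$ [8]. Other models of assignment under attack are studied in [9, 10]. We are not aware of earlier work on the approximability of (Res).

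These results might suggest a polylogarithmic answer. However, larger demands introduce a new effect. As an example, let $B=5$, and take two jobs of demand two and seven workers of weights $3,3,3,2,2,2,2$. The teams $(3,3,3)$ and $(2,2,2,2)$ need no reserves, since leaving at most one survivor costs the adversary 6 in either team. Now exchange two workers. For $(3,3,2)$, this cost drops to 5. For $(3,2,2,2)$, it is still 6, because the adversary ignores the strongest member. Mixing different workers thus wastes weight, and a large team can be forced into an all-or-nothing choice that affects many other jobs.

We use this effect to rule out the error $n^{1-\varepsilon}$, and the error $n^{1/2-\varepsilon}$ for equal demands. On the positive side, let $\Delta=\max_jd_j$ be the largest demand and $\Gamma=\max_{\pmb c\in\mathcal U}\|\pmb c\|_1$ the size of a largest attack. We achieve the error

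$$\min\big\{m-1,\ O(\Gamma\log m),\ O(\Delta\log^2m)\big\},$$

and deduce that both exponents in the lower bounds are best possible.

Section 2 contains the hardness results. In Section 3, we develop three algorithms and compare their guarantees with the lower bounds. Section 4 concludes with open questions. Appendix A explains how to solve the linear program used by two of the algorithms.

## 2 Complexity Analysis

We first describe the feasible teams. Set $b=B+1$, and treat a reserve as a worker of weight $b$. Workers are numbered so that $w_1\ge\dots\ge w_n$. A team $T$ is *safe* for demand $d$ if at least $d$ members survive every attack. If $|T|\ge d$, we call its first $d-1$ members the *front*, its $d$-th member the *pivot*, and the set of members outside the front the *shield*.

**Lemma 1.** *A team $T$ is safe for demand $d$ if and only if $|T|\ge d$ and its shield has weight at least $b$. This holds if and only if*

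$$\sum_{i\in T}\min\{w_i,\theta\}\ge b+(d-1)\theta\tag{1}$$

*for some $\theta\in(0,b]$. For a safe team, one may take the weight of the pivot as $\theta$.*

*Proof.* The cheapest way to leave fewer than $d$ members is to remove the shield, which proves the first claim. If $\theta$ is the weight of the pivot, the left side of (1) equals $(d-1)\theta$ plus the weight of the shield. Conversely, if some attack leaves at most $d-1$ members, the left side is at most $B+(d-1)\theta$ for every $\theta$. ∎

Condition (1) is a version of the threshold argument of Bertsimas and Sim [11]. It shows that a team stays safe when members are replaced by heavier ones.

We reduce from three-dimensional matching (3DM), which is NP-complete [12]. Given $e\ge q$ triples in $[q]^3$, it asks for a perfect matching, i.e., for $q$ triples of which no two agree in any coordinate.

**Theorem 2.** *Given a 3DM instance with $e$ triples and an integer $R\ge1$, one can construct two instances of (Res) in time polynomial in $e$ and $R$. For a number $\Lambda=O(e^8)$ that does not depend on $R$, they have the following properties.*

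1. *In both instances, $\mathrm{OPT}=0$ if there is a perfect matching, and $\mathrm{OPT}>R$ otherwise.*
2. *In both instances, $n\ge R$ and $\max\{m,\Delta,\Gamma\}\le\Lambda R$, and $B$ is polynomially bounded in $e$ and $R$.*
3. *The first instance has at most two distinct demands and $n\le\Lambda R$. The second has equal demands and $n\le(\Lambda R)^2$.*

*Proof.* **Codes.** We start with a positional encoding in the style of [12]. Let $\rho=5q$. We introduce $2q+e$ *types*: one for each second coordinate $y$, each third coordinate $z$, and each triple $(x,y,z)$. Their *codes* $u_t$ are, respectively,

$$\rho^3+y\rho,\qquad 2\rho^3+z,\qquad 4\rho^3+x\rho^2-y\rho-z.$$

The codes are distinct positive integers below $u=5\rho^3$. For $x\in[q]$, let $U_x=7\rho^3+x\rho^2<2u$, and let $\Sigma=\sum_xU_x$.

Three codes, possibly repeated, sum to $U_x$ if and only if their types are $y$, $z$ and $(x,y,z)$ for some given triple. Indeed, the lower-order part of each code lies in $(0,q\rho^2]$. Hence the leading coefficients sum to 7, and must be 1, 2 and 4. Comparing the remaining terms modulo $\rho$ and $\rho^2$ gives the claim.

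**Construction.** Set

$$A=1000eu^2,\qquad K=2500R,\qquad D=KA,\qquad b=K(16A^2-u^2),$$

$$N=K(5A-u),\qquad S=K(3qu-\Sigma).$$

Let $g=1$ in the first instance and $g=D+1$ in the second. The workers are:

- for each type $t$, a set of $K(5A-u_t)$ *light* workers of weight $4A+u_t$;
- for each $x\in[q]$, a set of $gN$ *heavy* workers of class $x$ and weight $b-12A-U_x$;
- a set of $gS$ heavy workers of class 0 and weight $b-4A$.

There are $e-q$ jobs of demand $D+1$ and $qN+S$ jobs of demand $g$. The nominal problem is feasible. There are at most $15eD$ light workers, and we have $qN+S\le6eD$ and $\Gamma\le4D$. Properties 2 and 3 follow with $\Lambda=21eD/R$.

**From a matching to teams.** Suppose that there is a perfect matching. For each of the $e-q$ triples $t$ outside it, all workers of type $t$ form a team for a job of demand $D+1$. Its shield has weight $K(4A-u_t)(4A+u_t)\ge b$.

For each triple $(x,y,z)$ in the matching, we form $N$ teams. Each consists of $g$ workers of class $x$ and one worker of each of the types $y$, $z$ and $(x,y,z)$. For demand $g$, its shield has weight exactly $b$.

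Exactly $K(3qu-\Sigma)=S$ light workers remain. Each of them forms a safe team with $g$ workers of class 0. Hence $\mathrm{OPT}=0$.

**Prices.** Conversely, suppose that all jobs have safe teams when $R$ reserves are available. Let $Q=25AD$. Let $P=50A$ if $g=1$, and $P=Q/g$ if $g=D+1$. We assign the following prices.

| Worker | Price |
|---|---|
| light, of weight $w$ | $w+A$ |
| heavy, of class $x\ge1$ | $P-(15A+U_x)/g$ |
| heavy, of class 0 | $P-5A/g$ |
| reserve | $P$ |

Prices increase strictly with weight. Every worker who is not light has price at least $24A$, and at least $34A$ if $g=1$.

The *excess* of a team is its price minus $Q$ for demand $D+1$, and its price minus $gP$ for demand $g$. These definitions agree if $g=D+1$.

The workers of type $t$ have total price $K(25A^2-u_t^2)\le Q$. The heavy workers have total price

$$gP(qN+S)-N(15Aq+\Sigma)-5AS=gP(qN+S)-3qQ+Ku\Sigma.$$

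Therefore

$$\text{sum of excesses}+\text{price of unused workers}\le Ku\Sigma+PR\le2eKu^2+50AR.\tag{2}$$

We now bound each excess from below, and mark certain workers as *stray*.

*Case 1: the demand is $g$ and the pivot is not light.* Suppose that, besides its first $g$ members, the team has $\ell$ light members and $k$ others.

- If $k\ge1$, the excess is at least $24Ak-16A+\ell\ge k+\ell$.
- If $k=0$ and the pivot is a reserve, the excess is at least $\ell$.
- If $k=0$ and the pivot has class 0, then $\ell\ge1$, and the excess is at least $\ell(5A+1)-5A\ge\ell$.
- If $k=0$ and the pivot has class $x\ge1$, the light members have total weight $W\ge12A+U_x$. Hence $\ell\ge3$, and the excess is at least $(W-12A-U_x)+A(\ell-3)\ge0$.

In the last situation, call the team *exact* if $\ell=3$ and $W=12A+U_x$. If it is not exact, its excess is at least $\ell/3$. In every Case 1 team that is not exact, we mark all but the first $g$ members as stray.

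*Case 2: the demand is $D+1$ and the pivot is light.* Let the pivot have type $t$ and weight $w=4A+u_t$. We mark all members not of type $t$ as stray.

Each member of the front has price at least $w+A$, and at least $w+A+1$ if stray. If the shield $C$ has $k$ stray members, then $|C|w\ge b+k$. Its price is therefore at least

$$b+A\,\frac{b+k}{w}\ge\frac bw(w+A)+\frac k5.$$

Since $b/w\ge K(4A-u_t)-Ku^2/w$, we have

$$\Big(D+\frac bw\Big)(w+A)\ge K(25A^2-u_t^2)-2Ku^2\ge Q-3Ku^2.$$

We add $3Ku^2$ to the excess of every Case 2 team. The corrected excess is at least one fifth of the number of stray members. The shield contains at least $b/(5A)\ge3D$ light workers, so there are at most $5e$ such teams.

*Case 3: all other teams.* These exist only if $g=1$, and we mark all their members as stray. A team $T$ with demand one and a light pivot has price at least $b+|T|\ge P+|T|$. A team with demand $D+1$ whose pivot is not light has price at least $33A(D+1)+|T|\ge Q+|T|$. In both situations, the excess is at least $|T|$.

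Finally, we mark the unused workers as stray. After the correction, all excesses are nonnegative, and (2) gives

$$\text{sum of excesses}+\text{price of unused workers}\le17eKu^2+50AR<D/25.\tag{3}$$

Thus fewer than $D/5$ workers are stray.

**From teams to a matching.** There are at most $e-q$ Case 2 teams. For $g=1$, this is the number of jobs of demand $D+1$. For $g=D+1$, fewer than $g$ of the $g(qN+S)$ heavy workers are stray, and all others are among the first $g$ members of Case 1 teams. Hence at least $qN+S$ teams belong to Case 1, which gives the same bound.

Consequently, there are $q$ triples whose types do not occur as pivots in Case 2. Let $(x,y,z)$ be one of them. More than $N-D/5>4D$ workers of this type are not stray, and they lie in distinct exact teams. By the property of the codes, each of these teams has a worker of type $y$, a worker of type $z$, and a pivot of class $x$.

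Each type has at most $5D$ workers, so no two of the $q$ triples share $y$ or $z$. Suppose that two of them share $x$. Then more than $8D$ exact teams have a pivot of class $x$, while this class has at most $5Dg$ workers. Among the first $g$ members of these teams, at least $3Dg$ are therefore strictly heavier than class $x$. Each of them adds at least $1/g$ to the excess, which contradicts (3). The $q$ triples thus form a perfect matching. ∎

We are free to choose $R$ much larger than $\Lambda$. This gives the following lower bounds, where ETH denotes the Exponential Time Hypothesis [13].

**Corollary 3.** *Let $\varepsilon>0$. Unless P=NP, no polynomial-time algorithm for (Res) has error*

- *$n^{1-\varepsilon}$, even with only two distinct demands;*
- *$n^{1/2-\varepsilon}$ or $\max\{m,\Delta,\Gamma\}^{1-\varepsilon}$, even with equal demands.*

*Under ETH, there is a constant $\gamma$ such that the errors $n/\log^\gamma n$ and, for equal demands, $\sqrt n/\log^\gamma n$ are also impossible. All statements hold with weights encoded in unary.*

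*Proof.* An algorithm with error at most $R$ decides 3DM. For $R=\lceil\Lambda^{1/\varepsilon}\rceil$, the reduction is polynomial and $(\Lambda R)^{1-\varepsilon}\le R$. This proves the first part.

Since 3-SAT reduces to 3DM in polynomial time, ETH implies that 3DM has no $2^{O(e^\eta)}$-time algorithm for some $\eta>0$. Choose $R=2^{\lceil e^\eta\rceil}$ and $\gamma=9/\eta$. For large $e$, we have $\Lambda\le\log^\gamma n$, so the stated errors are at most $R$. ∎

With unit profits, the corollary also applies to the profit maximization model of [1]. Unless P=NP, no polynomial-time algorithm always reaches the optimal profit while violating the robust constraints by at most $n^{1-\varepsilon}$ in total.

## 3 Approximation Algorithms

We present one algorithm for each of the parameters $m$, $\Gamma$ and $\Delta$. It suffices to treat instances in which all jobs can be staffed with safe teams, provided that weights equal to $b$ are allowed. Indeed, we can add $r$ reserves for each $r\in\{0,\dots,\sum_jd_j\}$, run the algorithm, and keep the best feasible output. This does not change $m$, $\Gamma$ or $\Delta$.

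We number the jobs so that $d_1\le\dots\le d_m$. Let $G(j)=\sum_{k\le j}(d_k-1)$, and extend $G$ to $[0,m]$ by linear interpolation.

We also use the following *prefix rule*. Suppose that a list of workers, possibly with repetitions, has at most $t+r$ entries in $[t]$ for every $t\in[n]$. After sorting, entry number $r+i$ has index at least $i$. We replace it by worker $i$, and replace the first $r$ entries by reserves. All entries are then distinct, and none has lost weight.

### 3.1 Alg-1

The first algorithm gives the heaviest workers to the smallest jobs. Its analysis rests on two exchange arguments.

**Lemma 4.** *If all jobs can be staffed, this is possible with pivots whose indices increase with $j$.*

*Proof.* Sort the shields $C_1,\dots,C_m$ of a feasible solution by their pivots. The fronts belonging to $C_1,\dots,C_j$ contain at least $G(j)$ workers, all of whom precede the pivot of $C_j$. Sort all front members by index. Give job $j$ the shield $C_j$ and the front members in positions $G(j-1)+1,\dots,G(j)$. ∎

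We next allow workers to be split. Identify worker $i$ with the interval $(i-1,i]$, and define

$$v_\theta(I)=\int_I\min\{w_{\lceil y\rceil},\theta\}\,dy.$$

The following is the monotone likelihood ratio argument known from cake cutting (see, e.g., [14]).

**Lemma 5.** *Let $\theta_1\ge\dots\ge\theta_k>0$, and let $S_1,\dots,S_k\subseteq(h,n]$ be disjoint finite unions of intervals. There are points $h=y_0\le\dots\le y_k\le n$ such that $v_{\theta_j}((y_{j-1},y_j])\ge v_{\theta_j}(S_j)$ for all $j$.*

*Proof.* Choose $I=(h,y_1]$ with $v_{\theta_1}(I)=v_{\theta_1}(S_1)$. Then $S_1\setminus I$ and $I\setminus S_1$ have the same $v_{\theta_1}$-value. We can thus replace the sets $S_j\cap I$, $j\ge2$, by disjoint pieces of $S_1\setminus I$ of equal $v_{\theta_1}$-value.

The new pieces lie further to the right, and the ratio $\min\{w_{\lceil y\rceil},\theta_j\}/\min\{w_{\lceil y\rceil},\theta_1\}$ is non-decreasing in $y$. Hence no value $v_{\theta_j}(S_j)$ decreases. We continue by induction on $(y_1,n]$. ∎

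To *round* an interval $(y,y']$, we take the workers $\lceil y\rceil+1,\dots,\lceil y'\rceil$. Consecutive intervals give disjoint teams. Only the piece $(y,\lceil y\rceil]$ can be lost, and one additional worker of weight at least $\theta$ makes up for its $v_\theta$-value.

Alg-1 processes the jobs in order. Every job except the first receives one reserve. Each job then takes the heaviest remaining workers until its team is safe.

**Theorem 6.** *Alg-1 has error at most $m-1$.*

*Proof.* Apply Lemma 5 with $h=0$ to the teams of Lemma 4, using the pivot weights as thresholds. By (1), each rounded interval forms a safe team together with one reserve. The first interval needs no reserve, since $y_0=0$.

By induction, Alg-1 staffs job $j$ using only workers up to $\lceil y_j\rceil$. Indeed, it starts no later than the rounded interval, and so the same number of workers suffices. ∎

In particular, Alg-1 is exact for a single job. From now on, let $m\ge2$.

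### 3.2 Alg-2

The other two algorithms use a configuration model. For a team $T$ with $|T|\ge d_j$, let its *deficit* $\mu_j(T)\ge0$ be the amount by which its shield weight falls short of $b$. For an integer $M\ge0$, consider

$$\begin{aligned}\max\ &\sum_{j,T}x_{jT}&&\text{LP}(M)\\ \text{s.t. }&\sum_Tx_{jT}\le1&&\forall j\in[m]\\ &\sum_{j}\sum_{T\ni i}x_{jT}\le1&&\forall i\in[n]\\ &\sum_{j,T}\mu_j(T)x_{jT}\le M\\ &\pmb x\ge\pmb 0.\end{aligned}$$

For $M=0$, only safe teams can be used. The next lemma is proved in Appendix A.

**Lemma 7.** *If LP$(M)$ has value $m$, a feasible solution of value at least $m-1/n$ can be found in polynomial time.*

Teams may be much larger than $\Gamma$, so Alg-2 rounds only their shields, by iterated grouping as in [4]. It rebuilds the fronts afterwards.

**Theorem 8.** *There is a polynomial-time algorithm with error $O(\Gamma\log m)$.*

*Proof.* Apply Lemma 7 with $M=0$. From each shield in the solution, remove lightest members as long as its weight remains at least $b$. It then has at most $\Gamma+1$ members. Let $z_C\in[0,1]$ be the total value placed on shield $C$, and define

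$$a(t)=\sum_{C:\,\min C\le t}z_C,\qquad f(t)=\sum_Cz_C|C\cap[t]|.$$

A team with its pivot in $[t]$ has its whole front in $[t]$. Each job has total value at most one, so these fronts use at least $G(a(t))$ workers fractionally. Hence

$$f(t)+G(a(t))\le t\qquad\forall t\in[n].\tag{4}$$

We round $\pmb z$ in phases, while $a$ and $f$ continue to denote the initial functions. Let $a_F$ and $f_F$ be the corresponding sums over the currently fractional variables, and let $s=a_F(n)$. The function $\psi=a_F+f_F/(\Gamma+1)$ is non-decreasing with values in $[0,2s]$. Split $[n]$ into at most $s/8+1$ intervals on which $\lfloor\psi/16\rfloor$ is constant.

Fix the values of $a_F$ and $f_F$ at the right endpoints, and move the fractional variables to a vertex of the resulting polytope in the unit cube. At most $s/4+2$ variables remain fractional, so $s$ is at least halved if $s\ge8$. The total value is unchanged. By monotonicity, $a_F(t)$ grows by at most 16 and $f_F(t)$ by at most $16(\Gamma+1)$, for every $t$. Once $s<8$, we discard the fractional variables.

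Let $h=16\lceil\log_2m\rceil$. We have selected between $m-9$ and $m$ shields. At most $a(t)+h$ of them have their pivot in $[t]$, and together they have at most $f(t)+h(\Gamma+1)$ entries in $[t]$. Discard the $h$ shields with the smallest pivot indices, or all if there are fewer. Of the remaining $m'\ge m-h-9$ shields, at most $a(t)$ have their pivot in $[t]$.

Assign these shields to jobs $1,\dots,m'$ in order of their pivots, and add $d_j-1$ copies of the pivot to the shield of job $j$. Each resulting multiset satisfies (1). By (4) and the prefix rule, these jobs can be staffed using $h(\Gamma+1)$ reserves.

For each remaining job, any $d_j+\Gamma$ distinct workers form a safe team. The total size of all teams is thus at most

$$f(n)+G(m)+(2h+9)(\Gamma+1)\le n+1+(2h+9)(\Gamma+1).$$

Here we used (4) and $G(m)\le G(a(n))+1$, which follows from $a(n)\ge m-1/n$ and $\Delta\le n$. Hence $(2h+9)(\Gamma+1)+1$ reserves suffice. ∎

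### 3.3 Alg-3

The third algorithm staffs almost all jobs without reserves, and covers the others with reserves alone. Its rounding step adapts the geometric grouping of [4, 6].

**Lemma 9.** *Suppose that there are disjoint teams $T_j$ for all jobs, with $|T_j|\ge d_j$ and total deficit at most $M$. Then such teams can be found in polynomial time for all but $O(\log^2(n+1))$ jobs.*

*Proof.* Start with the solution from Lemma 7. We maintain the job constraints, the deficit constraint, and

$$\sum_{j,T}x_{jT}|T\cap[t]|\le t\qquad\forall t\in[n].\tag{5}$$

Suppose that we re-optimize the fractional variables subject to the job constraints and $k$ further inequalities. A tight job constraint that contains a fractional variable contains at least two. A vertex with $s$ fractional variables therefore satisfies $s\le k+s/2$, i.e., $s\le2k$. In particular, we may assume that $s\le2n+2$.

Let $\ell=\ln(n(2n+2))$. While $s\ge24$, proceed as follows. Discard the variables smaller than $1/s$. The contribution $f(t)$ of the remaining fractional variables to (5) is zero or lies in $[1/s,n]$. With $\delta=8\ell/s$, split $[n]$ into at most $s/8+2$ intervals, on each of which $f$ is zero or varies by a factor of at most $\exp(\delta)$.

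Multiply the fractional variables by $\exp(-\delta)$. Re-optimize them subject to the job constraints, the deficit constraint, and the requirement that their contribution at each right endpoint $t'$ is at most $\exp(-\delta)f(t')$. For any $t$ in the interval ending at $t'$, the new contribution is at most $\exp(-\delta)f(t')\le f(t)$. Thus (5) is preserved.

We imposed $k\le s/8+3\le s/4$ further inequalities, so the number of fractional variables is at least halved. The objective falls by at most $1+8\ell$. After $O(\log(n+1))$ phases, we discard the remaining fractional variables. The prefix rule with $r=0$ makes the selected teams disjoint without increasing any deficit. ∎

We now use Lemmas 4 and 5 to remove the dependence on $n$. The idea of setting aside items of intermediate rank to pay for rounding comes from bin covering [2].

**Theorem 10.** *If all jobs can be staffed, then all but $O(\log^2m)$ of them can be staffed in polynomial time. Hence there is a polynomial-time algorithm with error $O(\Delta\log^2m)$.*

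*Proof.* Let $H=m(m+1)$. If $n\le H+m$, apply Lemma 9 with $M=0$. Otherwise, call workers $H+1,\dots,H+m$ the *spares*, and let $\sigma=w_{H+m}$.

In a feasible solution, one of the teams or the set of unused workers contains at least $m$ workers of $[H]$. These can replace all spares used elsewhere, at the cost of at most one job. Delete this job, if any, set the spares aside, and renumber. Now $w_i\ge\sigma$ for $i\le H$, and $w_i\le\sigma$ for $i>H$.

By Lemma 4, we may assume that jobs $1,\dots,k$ have their pivots in $[H]$, while the later jobs have non-increasing pivot weights $\theta_j\le\sigma$. For a later job, all workers in $[H]$ contribute the same amount to (1). We can therefore rearrange these workers so that the first $k$ teams use exactly a prefix $[h]$ of $[H]$, with none of their members becoming lighter.

For $j\le k$, the team $T_j\cap[h]$ has at least $d_j$ members, and its deficit is at most the weight of $T_j\setminus[h]$. Let $S$ be the union of the sets $T_j\setminus[h]$ for $j\le k$. Its members have weight at most $\sigma$, so the total deficit is at most $v_\sigma(S)$.

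Apply Lemma 5 to $S$, with threshold $\sigma$, followed by the later teams with their thresholds $\theta_j$. Let $(h,y]$ be the interval obtained for $S$, and set

$$L=\lceil y\rceil,\qquad M=v_\sigma((h,L])\ge v_\sigma(S).$$

The algorithm tries all choices of the deleted job and of $k$, $h$ and $L$, and keeps the best result. For the correct choice, it proceeds as follows.

It applies Lemma 9 to the first $k$ jobs and the workers $[h]$. Since $h\le H$, this loses $O(\log^2m)$ jobs. It then cuts consecutive intervals from $(h,L]$ whose $v_\sigma$-values equal the deficits of the selected teams. Each team receives its rounded interval and one spare. Its pivot has weight at least $\sigma$, so (1) holds.

The later jobs are staffed as in Alg-1, starting at worker $L+1$, with one spare per job in place of a reserve. As $\theta_j\le\sigma$, the argument of Theorem 6 shows that this succeeds. At most $m$ spares are used in total.

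Finally, each lost job can be staffed with $d_j\le\Delta$ reserves. ∎

### 3.4 Algorithm Comparison

Alg-1 performs well for few jobs, and Alg-3 for small demands. Combining them gives bounds in terms of $n$ alone.

**Corollary 11.** *There is a polynomial-time algorithm for (Res) with error $O(n/\log n)$. If all demands are equal, there is one with error $O(\sqrt n\log n)$.*

*Proof.* For equal demands, $m\Delta\le n$. The better of Alg-1 and Alg-3 then has error $O(\sqrt{m\cdot\Delta\log^2m})=O(\sqrt n\log n)$.

In general, call a job red if its demand is at most $\sqrt n$, and blue otherwise. There are at most $\sqrt n$ blue jobs. Cut the sorted workers into blocks of size $\beta=\lceil n/\log_2n\rceil$, where the last block may be smaller. There are $O(n)$ ways to color the blocks red and blue. For each coloring, run Alg-3 on the red jobs and workers and Alg-1 on the blue ones. Their combined error is $O(\sqrt n\log^2n)$.

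It remains to find a good coloring. In an optimal solution, call a worker red if assigned to a red job, and blue otherwise. Let $a_i$ count the red workers in the first $i$ blocks. Color block $i$ red exactly if $\lfloor a_i/\beta\rfloor>\lfloor a_{i-1}/\beta\rfloor$.

On every prefix, the two colorings differ by at most $2\beta$ in their number of red workers, and likewise for blue. As in the prefix rule, the workers of each original color can be replaced by the blocks of that color and $2\beta$ reserves. The two subproblems thus have total optimum at most $\mathrm{OPT}+4\beta$. ∎

Table 1 summarizes the results.

| Parameter | Achievable error | Impossible unless P=NP |
|---|---|---|
| jobs $m$ | $m-1$ | $m^{1-\varepsilon}$ |
| largest attack $\Gamma$ | $O(\Gamma\log m)$ | $\max\{m,\Gamma\}^{1-\varepsilon}$ |
| largest demand $\Delta$ | $O(\Delta\log^2m)$ | $\max\{m,\Delta\}^{1-\varepsilon}$ |
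| workers $n$, equal demands | $O(\sqrt n\log n)$ | $n^{1/2-\varepsilon}$ |
| workers $n$ | $O(n/\log n)$ | $n^{1-\varepsilon}$ |

*Table 1: Additive approximability of (Res).*

## 4 Conclusions

Under budgeted interdiction, the safety of a single team is easy to check, and a greedy rule wastes at most one reserve per job. We have shown that in the worst case this rule cannot be improved by a polynomial factor, unless P=NP. Under ETH, the best possible error lies between $n/\log^\gamma n$ and $O(n/\log n)$, and it is $\sqrt n$ up to polylogarithmic factors if all demands are equal.

Giving up jobs and hiring workers are therefore very different remedies. If all jobs can be staffed, an efficient planner needs to give up only $O(\log^2m)$ of them, but may need $n^{1-\varepsilon}$ reserves to keep them all.

The exact logarithmic factors remain open. It would also be interesting to study reserves that are assigned only after the attack is known, so that several teams can share them.

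## A Solving the Configuration Model

*Proof of Lemma 7.* We use the ellipsoid method with rounded prices, as in [4]. The dual of LP$(M)$ minimizes $\sum_j\alpha_j+\sum_i\pi_i+M\lambda$ over nonnegative variables, subject to

$$\alpha_j+\sum_{i\in T}\pi_i+\lambda\mu_j(T)\ge1\qquad\forall j\in[m],\ |T|\ge d_j.\tag{6}$$

Add the constraint that the dual objective is at most $m-1/n$. The resulting polyhedron is empty.

To separate a nonnegative point that satisfies the added constraint, round each $\pi_i$ up to a multiple of $1/(2n^2)$. The objective remains below $m$. By weak duality, the rounded point violates one of the constraints (6), and the original point violates the same constraint.

We find it by dynamic programming for each job $j$. Scan the workers in order, using $\min\{|T|,d_j\}$ and the rounded price of $T$ as the state. For each state, store the largest possible shield weight. The rounded price takes $O(mn^2)$ values, so this is polynomial.

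The ellipsoid method [15] thus finds polynomially many constraints that already make the system infeasible. By duality, LP$(M)$ restricted to the corresponding variables has value greater than $m-1/n$, and we solve this restricted program. If the assumption of the lemma fails and no violated constraint is found, the procedure stops and reports failure. ∎
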